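\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Escort Fisher information and generalized\\
relative entropy under quantum measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive continuous function $\phi$ determines a generalized quantum
relative entropy and an escort Fisher information. Both are compared with
their classical counterparts for the outcomes of a measurement. For matrices
of arbitrary size and trace, no measurement increases the relative entropy
if and only if $\phi$ is concave. Operator concavity is not needed, and the
best constant is found for every $\phi$. For density operators concavity is
sufficient, and it is necessary on $(0,1/2)$. The proof goes through an escort
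version of Helstrom's bound. For concave nondecreasing $\phi$ on $(0,1)$, the
largest measurable escort Fisher information is equivalent to a Riemannian
metric, uniformly in the dimension, precisely when $\phi(u)$ is comparable to
$1$ or to $u$. For all other such $\phi$ the best metric loses, in the worst
case, a factor of the order of the dimension.
\end{abstract}

\section{Introduction}

In generalized thermostatistics a probability density $p$ is accompanied by
an escort density, proportional to $\phi(p)$ \cite{N1}. Naudts \cite{N2}
carried this construction over to density operators. He obtained a lower bound
of Cram\'er and Rao involving the escort $\phi(\rho)/\Tr\phi(\rho)$, and a
relative entropy $I_\phi(\rho\|\sigma)$. An observer, however, only has the
outcomes of a measurement, and forms the escort of their distribution.
Measuring and taking the escort are operations that do not commute. Can the
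observer end up with more generalized information than the density operator
contains? And how much of it can be extracted?

The first question has the same answer as in the commutative theory. For
operators of arbitrary trace, measurements never increase $I_\phi$ if and only
if $\phi$ is concave as a function of a real variable. The answer to the second
question departs from the standard theory. When $\phi(u)=u$, the Fisher
information of the best measurement is a Riemannian metric, namely that of
Helstrom \cite{H,BC}. Among concave nondecreasing $\phi$ on $(0,1)$ this remains
true up to a dimension-independent factor only if $\phi$ is comparable to a
constant or to $u$. It fails for all power laws $u^q$ with $0<q<1$.

The closest earlier work is that of Lewin and Sabin \cite[Section 4]{LS}.
They call the measurement inequality the Berezin--Lieb property and prove it
for the entropies of Boltzmann, of Fermi and, with a constant, of Bose.
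They start from the monotonicity of the usual quantum relative entropy and
use that the property survives shifts and positive combinations. On the
half-line these operations lead to the $\phi$ for which $1/\phi$ is decreasing
and operator convex \cite{HZ}. For orthonormal bases the inequality also
follows when $I_\phi$ is jointly convex on matrices \cite{PV}, that is, in the
class of Chen and Tropp \cite{CT}. Both conditions force $\phi$ to be analytic.
Plain concavity of $\phi$ is the known criterion in the commutative case
\cite{BB,LO}. To my knowledge its sufficiency for quantum measurements, the best
constant for general $\phi$, and the loss of attainability are new.

Section 2 fixes the notation. Section 3 contains the basic inequality and the
escort version of Helstrom's bound. Relative entropy is treated in Section 4
and optimal measurements in Section 5. Examples follow in Section 6. In
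Section 7 concavity of $\phi$ turns out to be equivalent to an uncertainty
relation and to a deformed Golden--Thompson inequality. A short discussion
closes the paper.

\section{Measurements and their escort distributions}

Let $\phi$ be positive and continuous on an open interval $J$. Choose $f$ with
$f''=1/\phi$ and write $\ln_\phi=f'$. Except in Corollary \ref{infdim}, the
Hilbert space has finite dimension $n$. A self-adjoint operator is called
\emph{admissible} if its spectrum lies in $J$. Its trace is arbitrary unless it
is said to be a density operator. Put
\begin{equation}
d_\phi(a,b)=f(a)-f(b)-(a-b)f'(b)=\int_b^a\frac{a-u}{\phi(u)}\,\dd u .
\label{scalar}
\end{equation}
Let $\rho,\sigma$ be admissible, with orthonormal eigenvectors $e_i,e'_j$ and
eigenvalues $a_i,b_j$. The relative entropy of \cite{N2} is
\begin{equation}
I_\phi(\rho\|\sigma)
=\Tr\big(f(\rho)-f(\sigma)-(\rho-\sigma)\ln_\phi\sigma\big)
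=\sum_{i,j}|\langle e_i,e'_j\rangle|^2\,d_\phi(a_i,b_j).
\label{relent}
\end{equation}

A \emph{measurement} $M$ consists of a $\sigma$-finite measure $\mu$ and a
measurable family of density operators $\pi_x$ such that
$\int\pi_x\,\dd\mu(x)=1$. For an operator $A$ write $A(x)=\Tr\pi_xA$. Every
positive operator valued measure has this form, with its trace as the measure
$\mu$, and $\rho(x)$ is the density of the outcomes with respect to $\mu$. For an
orthonormal basis $\mu$ is the counting measure and the $\rho(x)$ are the diagonal
elements of $\rho$. The relative entropy of the outcomes is
\begin{equation}
I^M_\phi(\rho\|\sigma)=\int d_\phi\big(\rho(x),\sigma(x)\big)\,\dd\mu(x).
\end{equation}

Two quadratic forms in a self-adjoint operator $X$ are needed. Matrix elements
$X_{ij}$ refer to the eigenbasis of $\rho$, and
\[
\langle h\rangle_{ij}=\int_0^1h\big(ta_i+(1-t)a_j\big)\,\dd t
\]
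denotes the mean of a function $h$ between two eigenvalues. Let
\begin{equation}
\Gamma^M_\rho(X)=\int\frac{X(x)^2}{\phi(\rho(x))}\,\dd\mu(x),
\qquad
\Gamma_\rho(X)=\sum_{i,j}\langle1/\phi\rangle_{ij}\,|X_{ij}|^2 .
\end{equation}
The escort of the outcome density is $P(x)=\phi(\rho(x))/Z^M$, with $Z^M$ the
normalization. Hence, if $X=\dd\rho_\theta/\dd\theta$, the generalized Fisher
information of the outcomes in the sense of \cite{N1} is $Z^M\Gamma^M_\rho(X)$.
The factor $Z^M$ will be kept apart, and $\Gamma^M_\rho$ is called the escort Fisher
information of $M$.

The two forms are the Hessians of $\int f(\rho(x))\,\dd\mu$ and of $\Tr f(\rho)$,
and they depend continuously on $\rho$. With $X=\rho-\sigma$, Taylor's formula
reads (see \cite[Lemma 1]{PV})
\begin{equation}
\begin{split}
I^M_\phi(\rho\|\sigma)&=\int_0^1(1-t)\,\Gamma^M_{\sigma+tX}(X)\,\dd t,\\
I_\phi(\rho\|\sigma)&=\int_0^1(1-t)\,\Gamma_{\sigma+tX}(X)\,\dd t .
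\end{split}
\label{taylor}
\end{equation}

\section{The lower bound of Cram\'er and Rao after a measurement}

For concave $\phi$, Jensen's inequality gives
$\phi(\rho(x))\ge\Tr\pi_x\phi(\rho)$. This alone is too weak for a comparison
with $\Gamma_\rho$. The point of the next result is that the gap in Jensen's
inequality always pays for replacing $\frac12(\phi(a_i)+\phi(a_j))$ by the larger
mean $\langle\phi\rangle_{ij}$.

\begin{proposition}\label{basic}
Let $h$ be concave on $J$, let $\rho$ be admissible and let $M$ be a measurement.
For real $y\in L^2(\mu)$ put $Y=\int y(x)\pi_x\,\dd\mu$ and
$T=\int y(x)^2\pi_x\,\dd\mu$. Then $T\ge Y^2$ and
\begin{equation}
\int y(x)^2\,h(\rho(x))\,\dd\mu
\ge\sum_{i,j}\langle h\rangle_{ij}|Y_{ij}|^2+\Tr h(\rho)(T-Y^2).
\label{key}
\end{equation}
\end{proposition}

\begin{proof}
The first claim follows from the standard identity
$T-Y^2=\int(y(x)-Y)\pi_x(y(x)-Y)\,\dd\mu$. Write (\ref{key}) as
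\begin{equation}
\int y^2h(\rho(x))\,\dd\mu-\Tr h(\rho)T
\ge\sum_{i,j}\Big(\langle h\rangle_{ij}-\frac{h(a_i)+h(a_j)}2\Big)|Y_{ij}|^2 .
\label{key2}
\end{equation}
Both sides are linear in $h$ and vanish when $h$ is affine. On the convex hull of
the spectrum of $\rho$, the function $h$ is a uniform limit of concave piecewise
linear functions. Each of these is an affine function plus a positive combination
of functions $\min(u-c,0)$. It therefore suffices to take $h(u)=\min(u-c,0)$.

Let $B_+$ and $B_-$ be the positive and negative parts of $\rho-c$, so that
$h(\rho)=-B_-$. Decompose $Y=Y'+Y''$ and $T=T'+T''$, where one prime indicates
integration over the set $\rho(x)<c$ and two primes indicate integration over its
complement. The first claim, applied to $y$ times the indicator functions of these
sets, gives $T'\ge(Y')^2$ and $T''\ge(Y'')^2$. The left side of (\ref{key2}) equals
\[
\Tr(B_+-B_-)T'+\Tr B_-T=\Tr B_+T'+\Tr B_-T'' .
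\]
Put $\alpha_i=a_i-c$ and $\beta_j=c-a_j$. Dropping nonnegative terms and using
Schwarz's inequality one finds
\begin{align*}
\Tr B_+T'+\Tr B_-T''
&\ge\Tr B_+(Y')^2+\Tr B_-(Y'')^2\\
&\ge\sum_{a_i>c>a_j}\big(\alpha_i|Y'_{ij}|^2+\beta_j|Y''_{ij}|^2\big)\\
&\ge\sum_{a_i>c>a_j}\frac{\alpha_i\beta_j}{\alpha_i+\beta_j}\,|Y_{ij}|^2 .
\end{align*}
On the right side of (\ref{key2}) only pairs of eigenvalues strictly separated by
$c$ contribute. For $a_i>c>a_j$ the coefficient is
\[
-\frac{\beta_j^2}{2(\alpha_i+\beta_j)}+\frac{\beta_j}2
=\frac{\alpha_i\beta_j}{2(\alpha_i+\beta_j)} .
\]
Each such pair occurs twice, as $(i,j)$ and as $(j,i)$. This proves (\ref{key2}).
\end{proof}

For an orthonormal basis, (\ref{key}) says that
$\Tr F(\rho+tY)-\sum_xF(\rho(x)+ty(x))$ is concave in $t$ whenever $F''$ is concave.
This special case was suggested by Stahl's theorem \cite{S} and by Hein\"avaara's
tracial joint spectral measures \cite{He}, where diagonal elements appear as the
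singular part of a positive measure. The proof above does not use these results.

\begin{corollary}\label{helstrom}
Let $\phi$ be concave and $\rho$ admissible, and put
\begin{equation}
Q_\rho(X)=\sum_{i,j}\frac{|X_{ij}|^2}{\langle\phi\rangle_{ij}} .
\end{equation}
Then every measurement and every self-adjoint $X$ satisfy
\begin{equation}
\Gamma^M_\rho(X)\le Q_\rho(X)\le\Gamma_\rho(X)\le\Tr\phi(\rho)^{-1}X^2 .
\label{chain}
\end{equation}
\end{corollary}

\begin{proof}
Apply (\ref{key}) with $h=\phi$ and $y(x)=X(x)/\phi(\rho(x))$. Its last term is
nonnegative. Hence
\begin{align*}
\Gamma^M_\rho(X)&=2\int y(x)X(x)\,\dd\mu-\int y(x)^2\phi(\rho(x))\,\dd\mu\\
&\le2\Tr XY-\sum_{i,j}\langle\phi\rangle_{ij}|Y_{ij}|^2\le Q_\rho(X).
\end{align*}
The second inequality of (\ref{chain}) follows from
$\langle\phi\rangle_{ij}\langle1/\phi\rangle_{ij}\ge1$, the third from the convexity
of $1/\phi$.
\end{proof}

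The last member of (\ref{chain}) is the generalized Fisher information of \cite{N2}
for the escort $\phi(\rho)/Z$, divided by $Z=\Tr\phi(\rho)$. If $X$ commutes with
$\rho$, a common eigenbasis gives equality throughout. This is the situation of a
$\phi$-exponential family with commuting Hamiltonians.

Now let $\rho_\theta$ be any smooth one-parameter family of admissible density
operators, with derivative $X$, and let $y$ be an estimator. Since
$\int X(x)\,\dd\mu=0$, Schwarz's inequality and (\ref{chain}) give, for concave $\phi$,
\begin{equation}
Z^M\operatorname{Var}_P(y)\;Q_{\rho_\theta}(X)
\ge\Big(\frac{\dd}{\dd\theta}\int y(x)\rho_\theta(x)\,\dd\mu\Big)^2 .
\end{equation}
The variance refers to the escort of the outcomes, while $Q$ does not depend on the
measurement. For $\phi(u)=u$ this is Helstrom's bound.

\section{Monotonicity of relative entropy}

The failure of concavity is measured by
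\begin{equation}
C_\phi=\sup\Big\{\frac{t\phi(a)+(1-t)\phi(b)}{\phi(ta+(1-t)b)}:\
a,b\in J,\ 0\le t\le1\Big\}\in[1,\infty].
\label{const}
\end{equation}

\begin{proposition}\label{main}
For every positive continuous $\phi$ on $J$,
\begin{equation}
\sup\frac{I^M_\phi(\rho\|\sigma)}{I_\phi(\rho\|\sigma)}=C_\phi ,
\label{sharp}
\end{equation}
where the supremum runs over all dimensions, all measurements and all admissible
$\rho\ne\sigma$. It does not change if one allows only orthonormal bases and commuting
operators of equal trace. In particular, $I^M_\phi\le I_\phi$ holds for all these data
if and only if $\phi$ is concave.
\end{proposition}

\begin{proof}
Assume first that $C_\phi$ is finite. The least concave majorant $\psi$ of $\phi$ is
obtained at $u$ by taking the supremum of $t\phi(a)+(1-t)\phi(b)$ subject to
$ta+(1-t)b=u$. Thus $\phi\le\psi\le C_\phi\phi$, and (\ref{scalar}) gives
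$d_\psi\le d_\phi\le C_\phi d_\psi$. From (\ref{taylor}) and Corollary \ref{helstrom},
applied to $\psi$, one obtains
\[
I^M_\phi(\rho\|\sigma)\le C_\phi I^M_\psi(\rho\|\sigma)
\le C_\phi I_\psi(\rho\|\sigma)\le C_\phi I_\phi(\rho\|\sigma).
\]

For the lower bound let $t=k/m$ be rational. Let $\sigma$ be diagonal on
$\mathbb C^m$, with $k$ entries $a$ and $m-k$ entries $b$. Put $X=\phi(\sigma)$ and
measure in the Fourier basis. For every outcome,
\[
\sigma(x)=ta+(1-t)b=:u,\qquad X(x)=t\phi(a)+(1-t)\phi(b)=:v .
\]
Hence $\Gamma^M_\sigma(X)=mv^2/\phi(u)$ and $\Gamma_\sigma(X)=mv$. For
$\rho=\sigma+\delta X$ and $\delta\to0$ the quotient in (\ref{sharp}) tends to
$v/\phi(u)$. By continuity the supremum of these numbers is $C_\phi$, finite or not.
To have equal traces use $\sigma\oplus\sigma$ and $X\oplus(-X)$, with the Fourier basis
in each summand.
\end{proof}

For density operators, concavity on $(0,1)$ is therefore sufficient. Concavity on
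$(0,1/2)$ is necessary, already in dimension three. Indeed, for $0<a,b<1/2$ take
\[
\sigma=\operatorname{diag}(a,b,1-a-b),\qquad
X=\operatorname{diag}\big(\phi(a),\phi(b),-\phi(a)-\phi(b)\big),
\]
and the basis $(e_1\pm e_2)/\sqrt2$, $e_3$. With $u,v$ as above and $t=1/2$ one finds
$\Gamma^M_\sigma(X)-\Gamma_\sigma(X)=2v^2/\phi(u)-2v$. Monotonicity thus requires
$v\le\phi(u)$, which is midpoint concavity.

The upper bound extends to singular operators and to infinite dimension, so that it
covers coherent states. The integral in (\ref{scalar}) defines $d_\phi$ on the closure
of $J\times J$, with values in $[0,\infty]$. It is lower semicontinuous by Fatou's
lemma. The condition $\int\pi_x\,\dd\mu=1$ is now meant in the weak sense.

\begin{corollary}\label{infdim}
Let $C_\phi<\infty$. Let $\rho,\sigma$ be bounded self-adjoint operators on a separable
Hilbert space, with spectra in the closure of $J$. Let $\rho_k,\sigma_k$ be their
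compressions to the ranges of finite-rank projections $E_k$ increasing to $1$. Then
\begin{equation}
I^M_\phi(\rho\|\sigma)\le C_\phi\liminf_kI_\phi(\rho_k\|\sigma_k).
\label{liminf}
\end{equation}
If $J=(0,L)$ with $L\le\infty$ and $\rho,\sigma$ are compact, then also
$I^M_\phi(\rho\|\sigma)\le C_\phi I_\phi(\rho\|\sigma)$, with $I_\phi$ defined by the
double sum in (\ref{relent}).
\end{corollary}

\begin{proof}
Replacing $a$ and $b$ by the nearest points of a compact subinterval of $J$ does not
increase the integral (\ref{scalar}). In finite dimension, truncate the eigenvalues of
$\rho$ and $\sigma$ in this way, apply Proposition \ref{main}, and let the subinterval
grow to $J$. Fatou's lemma gives the inequality for spectra in the closure of $J$.

In general let $w_k(x)=\Tr E_k\pi_x$. The operators $E_k\pi_xE_k/w_k(x)$ and the
measure $w_k\,\dd\mu$ form a measurement on the range of $E_k$. For every $x$ one has
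$w_k(x)\to1$, and the outcome densities of $\rho_k,\sigma_k$ converge to
$\rho(x),\sigma(x)$. Fatou's lemma gives (\ref{liminf}).

In the compact case, $\max(\rho,\epsilon)$ and $\max(\sigma,\epsilon)$ differ from
$\epsilon1$ by operators of finite rank. Apply (\ref{liminf}) to this pair, with all
$E_k$ containing the ranges of the two differences. The relative entropy of the
compressions then equals the double sum for the truncated pair, which is at most
$I_\phi(\rho\|\sigma)$. Let $\epsilon\to0$ and use Fatou's lemma once more.
\end{proof}

When $\ln_\phi$ is operator monotone, the limit in (\ref{liminf}) is the definition of
relative entropy used in \cite{LS0,LS}.

\section{Optimal measurements}

In this section $\phi$ is concave and nondecreasing on $J=(0,1)$. Then $\phi$ is
bounded and $\phi(u)/u$ is nonincreasing. For an invertible density operator $\rho$ in
dimension $n\ge2$ and a traceless self-adjoint $X$ let
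\[
\Gamma^*_\rho(X)=\sup_M\Gamma^M_\rho(X).
\]
The measurement may depend on both $\rho$ and $X$. For $\phi(u)=u$ the theorem of
Braunstein and Caves \cite{BC} states that $\Gamma^*_\rho=Q_\rho$. One may hope that in
general some quadratic form, if not $Q_\rho$, describes $\Gamma^*_\rho$ at least
roughly. Let $K_\phi(n)$ be the infimum of the numbers $K$ such that for every such
$\rho$ there is a quadratic form $W_\rho$ with
\begin{equation}
\Gamma^*_\rho(X)\le W_\rho(X)\le K\,\Gamma^*_\rho(X)
\qquad\text{for all traceless self-adjoint }X .
\label{sandwich}
\end{equation}

\begin{proposition}\label{dicho}
Let $\phi$ be positive, concave and nondecreasing on $(0,1)$. If $\phi(0+)>0$, or if
$\phi(u)/u$ is bounded, then $K_\phi(n)$ is bounded in $n$. In every other case
\begin{equation}
\frac{n-1}8\le K_\phi(n)\le2n .
\end{equation}
\end{proposition}

\begin{proof}
For $\phi=1$, Corollary \ref{helstrom} and an eigenbasis of $X$ give
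$\Gamma^*_\rho(X)=\Tr X^2$. For $\phi(u)=u$ one has $\Gamma^*_\rho=Q_\rho$. In the two
exceptional cases $\phi$ lies between positive multiples of one of these functions.
This proves the first claim.

For the upper bound, measure with the projections onto the eigenvectors $e_i$ and onto
the vectors $(e_i\pm\omega_{ij}e_j)/\sqrt2$, $i<j$, each with weight $1/n$. The weighted
projections add up to $1$. Choose the phases $\omega_{ij}$ so that the two outcomes
belonging to $i<j$ have $X(x)=\frac12(X_{ii}+X_{jj})\pm|X_{ij}|$. Both have
$\rho(x)=\frac12(a_i+a_j)$. Therefore
\begin{equation}
\Gamma^M_\rho(X)\ge\frac1n\,S_\rho(X),
\qquad
S_\rho(X)=\sum_{i,j}\frac{|X_{ij}|^2}{\phi\big(\frac12(a_i+a_j)\big)} .
\label{pairs}
\end{equation}
Monotonicity of $\phi$ gives
$\langle\phi\rangle_{ij}\ge\frac12\phi\big(\frac12(a_i+a_j)\big)$, so that
$Q_\rho\le2S_\rho$. Hence $W_\rho=Q_\rho$ satisfies (\ref{sandwich}) with $K=2n$.

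It remains to prove the lower bound when $\phi(u)\to0$ and $\phi(u)/u\to\infty$ as
$u\to0$. Fix $0<\epsilon<1$. Choose eigenvalues $a_1>\dots>a_n>0$ with sum $1$ and
\begin{equation}
\phi(a_{k+1})\le\epsilon^2\phi(a_k),\qquad
\frac{\phi(a_k)}{a_k}\le\epsilon^2\,\frac{\phi(a_{k+1})}{a_{k+1}} .
\label{lacunary}
\end{equation}
Sequences of this kind are familiar from interpolation theory \cite{J}. To obtain one,
start with $1/2$ in place of $a_1$ and take $a_2,\dots,a_n$ successively small enough,
with sum below $1/2$. Raising $a_1$ until the sum is $1$ preserves (\ref{lacunary}).

For $k<n$ let
\[
X_k=\sqrt{\phi(a_k)}\,\big(|e_k\rangle\langle e_n|+|e_n\rangle\langle e_k|\big).
\]
A basis containing $(e_k\pm e_n)/\sqrt2$ shows that $\Gamma^*_\rho(X_k)\ge2$. Let
$W_\rho$ satisfy (\ref{sandwich}). The average of $W_\rho(\sum_k\pm X_k)$ over all signs
is $\sum_kW_\rho(X_k)$. Hence some $X=\sum_k\pm X_k$ has $W_\rho(X)\ge2(n-1)$.

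On the other hand, consider an outcome $x$ of any measurement. Let $p_k$ be the diagonal
elements of $\pi_x$ and put $u=\rho(x)=\sum_kp_ka_k$. Positivity of $\pi_x$ implies
\[
|X(x)|\le2\sqrt{p_n}\sum_{k<n}\sqrt{p_k\phi(a_k)} .
\]
If $a_k\le u$, bound $p_k\phi(a_k)$ by $\phi(a_k)$. If $a_k>u$, bound it by
$u\phi(a_k)/a_k$. In each of the two groups the largest bound is at most $\phi(u)$, and
by (\ref{lacunary}) the others decrease geometrically, with ratio at most $\epsilon^2$.
The sum is therefore at most $2\sqrt{\phi(u)}/(1-\epsilon)$. Since $\int p_n\,\dd\mu=1$,
it follows that
\begin{equation}
\Gamma^*_\rho(X)\le\frac{16}{(1-\epsilon)^2} .
\label{hidden}
\end{equation}
Thus $K\ge(1-\epsilon)^2(n-1)/8$. Let $\epsilon\to0$.
\end{proof}

In this example each of the $n-1$ perturbations $X_k$ can be detected separately. Their
sum is, up to a constant, no easier to detect than a single one of them.

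\section{Examples}

Take first $\phi(u)=u^q$ with $q\ge0$. By Section 4, measurements never increase the
relative entropy of density operators if and only if $q\le1$. Here the sufficiency is
also within reach of the earlier methods. For $q=0$ an eigenbasis of $\rho-\sigma$
recovers all of $I_\phi$. For $0<q<1$ the worst loss can be determined up to a universal
factor. Let $R_q(n)$ be the supremum of
$I_\phi(\rho\|\sigma)/\sup_MI^M_\phi(\rho\|\sigma)$ over distinct invertible density
operators in dimension $n$.

\begin{proposition}\label{power}
For $\phi(u)=u^q$, $0<q<1$, and $n\ge2$,
\begin{equation}
\frac{n-1}{8(1-q)}\le R_q(n)\le\frac{16\,n}{1-q} .
\end{equation}
\end{proposition}

\begin{proof}
Let $\sigma$ have the eigenvalues (\ref{lacunary}) and take $X$ as in (\ref{hidden}).
The second condition in (\ref{lacunary}) implies $(a_n/a_k)^{1-q}\le\epsilon^2$ for
$k<n$. Hence
\[
\Gamma_\sigma(X)=\frac2{1-q}\sum_{k<n}\frac{1-(a_n/a_k)^{1-q}}{1-a_n/a_k}
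\ge\frac{2(n-1)(1-\epsilon^2)}{1-q} .
\]
Choose $c>0$ with $X\ge-c\sigma$ and let $\rho=\sigma+\delta X$, with $\delta>0$ small.
By (\ref{taylor}), every measurement satisfies
$I^M_\phi(\rho\|\sigma)\le\frac12\delta^2(1-c\delta)^{-q}\,\Gamma^*_\sigma(X)$, whereas
$I_\phi(\rho\|\sigma)=\frac12\delta^2\Gamma_\sigma(X)+o(\delta^2)$. The lower bound follows
from (\ref{hidden}) by letting $\delta\to0$ and then $\epsilon\to0$.

For the upper bound let $p=1-q/2$, so that $f(u)=u^{2p}/(2p(1-q))$. From
$a^p\le b^p+pb^{p-1}(a-b)$ and $2p\ge1$ one gets $(1-q)\,d_\phi(a,b)\le(a^p-b^p)^2$.
By (\ref{relent}), with the Hilbert--Schmidt norm,
\[
(1-q)\,I_\phi(\rho\|\sigma)\le\|\rho^p-\sigma^p\|_2^2 .
\]
Put $X=\rho-\sigma$, $\tau_t=\sigma+tX$ and $\tau=\tau_{1/2}$. Then
$2\min(t,1-t)\,\tau\le\tau_t\le2\tau$. The form in (\ref{pairs}) equals
$S_\tau(X)=\langle X,\mathcal L_\tau^{-q}X\rangle$, where
$\mathcal L_\tau X=\frac12(\tau X+X\tau)$. It decreases in $\tau$ by the L\"owner--Heinz
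inequality. The divided difference of $u^p$ between $a$ and $b$ is at most
$\max(a,b)^{p-1}\le(\frac12(a+b))^{-q/2}$. Consequently
\[
\Big\|\frac{\dd}{\dd t}\tau_t^{\,p}\Big\|_2\le S_{\tau_t}(X)^{1/2}
\le\big(2\min(t,1-t)\big)^{-q/2}S_\tau(X)^{1/2} .
\]
The prefactor has integral $1/p\le2$ over $[0,1]$. Hence
$(1-q)\,I_\phi(\rho\|\sigma)\le4S_\tau(X)$. Finally, take the measurement of (\ref{pairs})
for $\tau$ and $X$. Then (\ref{taylor}) and $\tau_t\le2\tau$ give
$I^M_\phi(\rho\|\sigma)\ge\frac14\Gamma^M_\tau(X)\ge S_\tau(X)/(4n)$.
\end{proof}

The Bose entropy corresponds to $\phi(u)=u(1+u)$. On $J=(0,L)$ its least concave
majorant is $(1+L)u$. The best constant in its Berezin--Lieb inequality is thus $1+L$,
and no constant works on the whole half-line.

The functions $\phi(u)=\min(u,1/4)$ and $\phi(u)=1-e^{-u}$ are concave. The latter has the
deformed exponential $\ln(1+(e-1)e^v)$. For these two, monotonicity cannot be derived from
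joint convexity on matrices. Indeed, suppose $I_\phi$ is jointly convex in every dimension.
Then $\Gamma_\rho(X)$ is convex in $\rho$. Take $\rho=A\oplus s$ with $s$ a number, and $X$
off-diagonal with column $\xi$. This gives $\Gamma_\rho(X)=2\langle\xi,k(A)\xi\rangle$, where
$k(u)=(\ln_\phi u-\ln_\phi s)/(u-s)$. So $k$ is operator convex, and therefore extends
analytically from $J$ to the upper half-plane \cite[Chapter V]{B}. The same must hold for
$1/\phi$. But the first function has a corner, and for the second $1/\phi$ has a pole at
$2\pi i$.

\section{Uncertainty relation and duality}

Let $J=(0,\infty)$. The entropy is $I_\phi(\rho)=-\Tr f(\rho)$. On density operators it
agrees with that of \cite{N2} up to a constant. Let $\Phi(v)=\sup_{u>0}(uv-f(u))$ be the
Legendre transform of $f$. On the range of $\ln_\phi$ its derivative is the deformed
exponential $\exp_\phi$. The diagonal part of $\rho$ in an orthonormal basis is denoted
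$\Delta\rho$.

\begin{proposition}\label{equiv}
A positive continuous $\phi$ on $(0,\infty)$ is concave if and only if any one of the
following statements holds in all finite dimensions, for positive definite operators of
arbitrary trace.
\begin{enumerate}
\item[(a)] For every orthonormal basis, $I_\phi(\Delta\rho)-I_\phi(\rho)$ is convex in $\rho$.
\item[(b)] For every two mutually unbiased bases, with $\bar\rho=(\Tr\rho/n)1$,
\begin{equation}
I_\phi(\Delta_1\rho)+I_\phi(\Delta_2\rho)\ge I_\phi(\rho)+I_\phi(\bar\rho).
\label{unc}
\end{equation}
\item[(c)] If $H$ is diagonal in an orthonormal basis, with real entries $h_x$, and
$\sigma(x)$ are the diagonal elements of $\sigma$ in that basis, then
\begin{multline}
\Tr\big[\Phi(\ln_\phi\sigma+H)-\Phi(\ln_\phi\sigma)\big]\\
\le\sum_x\big[\Phi\big(\ln_\phi(\sigma(x))+h_x\big)-\Phi\big(\ln_\phi(\sigma(x))\big)\big].
\label{gt}
\end{multline}
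\end{enumerate}
\end{proposition}

\begin{proof}
The Hessian of the function in (a) is $\Gamma_\rho-\Gamma^M_\rho$. It is nonnegative for
concave $\phi$ by Corollary \ref{helstrom}. Otherwise it takes a negative value on one of
the examples in the proof of Proposition \ref{main}.

For (b) one follows the argument of \cite{CCYZ}. Since $\Delta_2\Delta_1\rho=\bar\rho$,
\[
I_\phi(\rho\|\Delta_1\rho)=I_\phi(\Delta_1\rho)-I_\phi(\rho),\qquad
I^{M_2}_\phi(\rho\|\Delta_1\rho)=I_\phi(\bar\rho)-I_\phi(\Delta_2\rho),
\]
where $M_2$ is the measurement in the second basis. So (\ref{unc}) is the inequality
$I^{M_2}_\phi\le I_\phi$ for the pair $\rho,\Delta_1\rho$. For the converse take
\[
\sigma=\operatorname{diag}(a,b)\otimes1,\qquad
\rho=\sigma+\delta\operatorname{diag}(\phi(a),\phi(b))\otimes\operatorname{diag}(1,-1).
\]
Let the first basis be the product of the standard basis and the Fourier basis of
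$\mathbb C^2$, and the second the product in the opposite order. They are mutually unbiased
and $\Delta_1\rho=\sigma$. This is the equal-trace example of Proposition \ref{main} with
$t=1/2$. As $\delta\to0$ it yields midpoint concavity.

For (c) recall that $\sup_\rho(\Tr\rho A-\Tr f(\rho))=\Tr\Phi(A)$, by Peierls' inequality
in an eigenbasis of $A$. The left side of (\ref{gt}) therefore equals
$\sup_\rho(\Tr\rho H-I_\phi(\rho\|\sigma))$. The right side equals
$\sup_\rho(\Tr\rho H-I^M_\phi(\rho\|\sigma))$, with $M$ the measurement in the given basis.
Hence concavity implies (\ref{gt}). Conversely, given $\rho$, $\sigma$ and a basis, choose
$h_x=\ln_\phi(\rho(x))-\ln_\phi(\sigma(x))$. The second supremum is then attained at $\rho$.
So (\ref{gt}) implies $I^M_\phi(\rho\|\sigma)\le I_\phi(\rho\|\sigma)$, and Proposition
\ref{main} applies.
\end{proof}

Equality holds in (\ref{unc}) whenever $\rho$ is diagonal in one of the two bases. For
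$\phi(u)=u$ all three statements are known. In that case (\ref{unc}) is the entropic
uncertainty relation for mixed states, and (\ref{gt}) is the Golden--Thompson inequality
$\Tr e^{\ln\sigma+H}\le\Tr\sigma e^H$. A different extension of the latter, to
$q$-exponentials, is due to Hansen \cite{Ha}.

\section{Summary and discussion}

For operators of arbitrary trace, the largest factor by which a measurement can increase
$I_\phi$ is the number $C_\phi$ of (\ref{const}). It is already approached by commuting
operators. This is not a general feature of double sums like (\ref{relent}). With the jointly
convex function $|a-b|$ in place of $d_\phi$, two pure states at an angle $\vartheta$ give
$2\sin^2\vartheta$, while a suitable measurement gives $2\sin\vartheta$. What singles out
$I_\phi$ is its link with the escort, through inequality (\ref{key}).

Noncommutativity does show up in the amount of information that can be extracted. For concave
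nondecreasing $\phi$ on $(0,1)$, comparable neither to $1$ nor to $u$, no choice of Riemannian
metric gives a bound that measurements attain up to a dimension-independent factor. This is so
even when a single parameter is estimated.

Some points remain open. If only operators of trace one are allowed, the exact condition on
$\phi$ between $1/2$ and $1$ has not been determined. The numerical constants in Propositions
\ref{dicho} and \ref{power} have not been optimized. Measurements that leave part of the system
in a quantum state are not covered.

\end{document}
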